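# Causal Directions from Nested Mechanism Shifts: A Short Consistency Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mameche, Vreeken and Kaltenpoth (2024) score a causal graph by the total correlation of its mechanism shifts. Their consistency theorem says that, despite latent confounders, the true graph is the unique minimizer except with probability exponentially small in the number of contexts. We give a short proof from one observation: misdirecting edges refines each variable's partition of the contexts and leaves the joint partition unchanged. The proof needs neither their bound on the number of confounders nor sparsity of shifts. We make explicit two conditions that the original leaves implicit, faithfulness across contexts and the set of candidate graphs, and show that the statement is false if either is dropped.

## 1 INTRODUCTION

Data from a single distribution rarely tell us which way a causal edge points. Data from several contexts can, because a change in one mechanism disturbs more conditionals in a wrong graph than in the right one (Huang et al., 2020; Perry et al., 2022). Latent confounders complicate the comparison, since even the right graph then has conditionals that change together.

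Mameche et al. (2024), henceforth MVK, address this problem. For each variable, they group the contexts in which its conditional given its candidate parents is the same, and they measure the total correlation of these partitions. Their Theorem 3.2 states that the true graph uniquely minimizes this score with probability $1-O(e^{-\rho n_c})$, where $n_c$ is the number of contexts.

We show that no dependence between partitions needs to be estimated to prove this. Consider Fig. 1. Reversing the edge splits $c_3$ off in the partition of $X_1$ and merges nothing. The joint partition stays the same, as $c_3$ was already singled out by $X_2$. Total correlation is the sum of the individual entropies minus the joint entropy, so it increases.

| Graph | Conditional | $c_1$: $Z$ shifts | $c_2$: $X_1$ shifts | $c_3$: $X_2$ shifts | $c_4$ | $c_5$ |
|---|---|:-:|:-:|:-:|:-:|:-:|
| true | $P(X_1)$ | a | b | o | o | o |
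| | $P(X_2\mid X_1)$ | a | b | c | o | o |
| reversed | $P(X_1\mid X_2)$ | a | b | **c** | o | o |
| | $P(X_2)$ | a | b | c | o | o |

Figure 1: *A reversed edge refines a partition.* Here $X_1\to X_2$, and both have a latent parent $Z$. Within a row, equal letters mark equal conditionals.

**Contributions** We prove the consistency theorem from three elementary facts about paths in a graph, using no result of MVK. The proof allows any number of confounders and any shift probability in $(0,1)$, and it compares the true graph with every acyclic orientation of its skeleton. We also give counterexamples that delimit the statement.

## 2 PROBLEM AND ASSUMPTIONS

We first recall the model and the score, and then state the two assumptions we use.

### 2.1 Problem Setting

Let $\mathcal G^*$ be a DAG on $V=X\cup Z$, with observed variables $X=\{X_1,\dots,X_m\}$ and latent variables $Z$. Latent variables have no parents. We discard those without children, as they affect nothing. Let $\mathcal G_x^*$ be the subgraph induced on $X$. In each context $c\in\{c_1,\dots,c_{n_c}\}$, the distribution $P^c$ is generated by one mechanism per variable, namely a conditional distribution given its parents in $\mathcal G^*$.

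For a DAG $\mathcal G$ on $X$, the partition $\Pi_i^{\mathcal G}$ groups the contexts that share the conditional $P^c(X_i\mid \mathrm{pa}_i^{\mathcal G})$. Writing $\Pi(c)$ for the block containing $c$, the entropy of a partition is

$$H(\Pi)=\frac1{n_c}\sum_c\log\frac{n_c}{|\Pi(c)|}.$$

Splitting a block strictly increases $H$. The score is the total correlation (Watanabe, 1960),

$$T(\mathcal G)=\sum_{i=1}^m H(\Pi_i^{\mathcal G})-H(\Pi_1^{\mathcal G},\dots,\Pi_m^{\mathcal G}),$$

where the last term is the entropy of the coarsest common refinement.

MVK minimize over a Markov equivalence class (their Section 3.5), which must contain $\mathcal G_x^*$ for their conclusion to be possible. Equivalent DAGs have the same skeleton (Verma and Pearl, 1990). It therefore suffices to consider the larger set $\mathcal O$ of all DAGs with the skeleton of $\mathcal G_x^*$.

**Problem Statement.** Show that, with probability $1-O(e^{-\rho n_c})$ for some $\rho>0$, every $\mathcal G\in\mathcal O$ other than $\mathcal G_x^*$ has $T(\mathcal G)>T(\mathcal G_x^*)$.

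### 2.2 Independent Mechanism Shifts

Let $\Delta(c,c')\subseteq V$ be the set of variables whose mechanisms differ between $c$ and $c'$. In the model of MVK, mechanisms vary independently across variables and contexts. Like their proof, ours uses this for disjoint pairs of contexts.

**Assumption 1 (Independent Shifts)** *The events $\{v\in\Delta(c_{2t-1},c_{2t})\}$, for $v\in V$ and $1\le t\le\lfloor n_c/2\rfloor$, are mutually independent, and each has probability $p\in(0,1)$.*

### 2.3 Visible Mechanism Shifts

To describe which shifts a conditional can register, we attach to every $v\in V$ a new parent $F_v$ that selects its mechanism. For $S\subseteq X\setminus\{X_i\}$, the *moral graph* $M_i(S)$ has as vertices $X_i$, the members of $S$, and all their ancestors in this enlarged DAG. Two vertices are adjacent if one is a parent of the other, or if they have a common child among these vertices. Define

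$$D_i(S)=\{v\in V:\ M_i(S)\text{ contains a path from }F_v\text{ to }X_i\text{ that avoids }S\}.$$

This is d-connection in its undirected form. Lauritzen et al. (1990) show that $S$ d-separates $A$ from $B$ exactly when it separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup S$. In that case $A\perp B\mid S$ in every distribution generated by the DAG.

Shifts outside $D_i(S)$ are always invisible. Indeed, let the $F_v$ be independent fair coins choosing between the mechanisms of $c$ and $c'$. If $\Delta=\Delta(c,c')$ misses $D_i(S)$, then $X_i\perp (F_v)_{v\in\Delta}\mid S$. Setting these coins all to $c$, or all to $c'$, shows that $P^c(X_i\mid S)=P^{c'}(X_i\mid S)$. Faithfulness is the converse.

**Assumption 2 (Faithfulness across Contexts)** *If $\Delta(c,c')$ meets $D_i(S)$, then $P^c(X_i\mid S)\ne P^{c'}(X_i\mid S)$.*

This is the standard condition under which Perry et al. (2022, Section 4) analyze wrong parent sets. MVK list only special cases of it, but their proofs follow Perry et al. and rely on further ones, for instance that a shift of an effect alone changes the conditional of its cause given the effect. Section 4 shows that the listed cases do not suffice.

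With $D_i^{\mathcal G}=D_i(\mathrm{pa}_i^{\mathcal G})$, we thus have

$$\Pi_i^{\mathcal G}\text{ separates }c\text{ from }c'\iff \Delta(c,c')\cap D_i^{\mathcal G}\neq\emptyset. \tag{1}$$

## 3 IDENTIFYING DIRECTIONS FROM NESTED PARTITIONS

We compare the sets $D_i^{\mathcal G}$ across graphs and then deduce consistency. Complete proofs are in Appendix A. For the true graph $\mathcal G_x^*$, we write simply $D_i$ and $\Pi_i$.

### 3.1 Misdirected Edges Never Hide a Shift

Given the true observed parents, a shift reaches $X_i$ through ancestors of $X_i$. Reorienting edges can remove parents from the conditioning set or add children to it. Neither change blocks such a path.

**Lemma 3.1 (Nested Shifts)** *For every DAG $\mathcal G$ on $X$ and every $i$:*

*(a) $D_i^{\mathcal G}$ contains $X_i$ and all its latent parents.*

*(b) If $\mathcal G\in\mathcal O$, then $D_i\subseteq D_i^{\mathcal G}$.*

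*(c) If $\mathcal G$ reverses a true edge $X_i\to X_j$, then $X_j\in D_i^{\mathcal G}\setminus D_i$.*

### 3.2 One Pair of Contexts per Edge Suffices

By (a), the joint entropy is the same for all graphs. By (b), no individual entropy falls below its value in the true graph. By (c), one suitable pair of contexts penalizes all graphs that reverse a given edge.

**Theorem 3.1 (Consistency)** *Suppose Assumptions 1 and 2 hold. Let $\mathcal G_x^*$ have $k$ edges, and let $d\le |V|$ be such that $|D_i|\le d$ whenever $X_i$ has a child. Then*

$$\mathcal P\Big(\arg\min_{\mathcal G\in\mathcal O}T(\mathcal G)=\{\mathcal G_x^*\}\Big)\ \ge\ 1-k\big(1-p(1-p)^d\big)^{\lfloor n_c/2\rfloor}. \tag{2}$$

The right side is $1-O(e^{-\rho n_c})$ with $\rho=p(1-p)^d/2$. A unique minimizer over $\mathcal O$ remains one over any subset containing it, so this gives Theorem 3.2 of MVK. For a pair with one confounder we have $k=1$ and $d=2$, which recovers the rate in their bivariate proposition.

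MVK also require $p<1/2$ and $r\le\log(0.5)/\log(1-p)$, where $r$ bounds the number of latent parents plus spurious siblings of a variable. Neither condition is needed.

## 4 LIMITS OF THE STATEMENT

We now justify the conventions of Section 2. We also show that the exponent has to depend on the graph, whereas the appendix of MVK reports the rate $(1-p(1-p)^{r+1})^{n_c/2}$. The examples are in Appendix B and play no part in the proof of Theorem 3.1.

**Proposition 4.1 (Counterexamples)** *Each of the following occurs in a model satisfying the six listed assumptions of MVK and their bound on $r$.*

*(i) Assumption 2 fails, and a Markov equivalent graph always ties with $\mathcal G_x^*$.*

*(ii) Assumption 2 holds, and a DAG outside $\mathcal O$ scores strictly below $\mathcal G_x^*$ with probability tending to one.*

*(iii) Assumption 2 holds, $p=0.15$, $r=4$, $m$ is arbitrarily large, and a Markov equivalent graph ties with $\mathcal G_x^*$ with probability at least $(1-(1-p)^{m-1})^{n_c}$.*

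By (iii), no exponent depending only on $p$ and $r$ is valid in general. Their count supposes that only a variable itself, its latent parents and its spurious siblings affect its conditional. When that is so, we can take $d=r+1$, and (2) gives their rate.

## 5 RELATED WORK

The closest argument is that of Perry et al. (2022). Without confounding within contexts, they show that a shift of a true mechanism is visible under every parent set, and they deduce exponential consistency for a score that counts shifts. The idea of monotonicity and the use of disjoint pairs of contexts come from their work. Lemma 3.1(b) extends their monotonicity to confounded conditionals, for which it can fail outside $\mathcal O$.

The only earlier proof of the total correlation theorem that we have seen is that of MVK. It treats the bivariate case, extends this to a mutual information inequality for each parent set, and sums these inequalities using $T=\sum_i I(\Pi_i,\{\Pi_j:j\in\mathrm{pa}_i\})$. This identity does not hold in general: for an edgeless graph the right side is zero even when the partitions are dependent. Our proof needs none of these three steps. Reddy and Balasubramanian (2024) and Nanavati et al. (2026) develop the framework toward measuring confounding and distinguishing it from selection.

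Our two other ingredients are classical. Restricting separation questions to ancestors underlies algorithms for minimal d-separators (Acid and de Campos, 1996; Tian et al., 1998). Minimizing dependence through the sum of marginal entropies, at fixed joint entropy, is the principle of minimum entropy coding (Barlow et al., 1989).

## 6 DISCUSSION & CONCLUSION

Under faithfulness, the true graph minimizes total correlation over $\mathcal O$ for every collection of contexts, because its partitions are the coarsest. Randomness serves only to break ties. Like the original theorem, the result concerns exact partitions and a known skeleton. It does not cover errors from testing for shifts on finite samples, and we do not address the separate results of MVK on testing for confounding.

## A Proofs

**Lemma 3.1 (Nested Shifts)**

*Proof.* Let $R$ and $S$ be the parent sets of $X_i$ in $\mathcal G_x^*$ and $\mathcal G$, respectively. The vertices of $M_i(R)$ are just $X_i$ and its ancestors, so $M_i(R)$ is a subgraph of $M_i(S)$.

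(a) The path $F_{X_i}-X_i$, and the path $F_z-z-X_i$ for a latent parent $z$, avoid $S$.

(b) Since the skeletons agree, every member of $S\setminus R$ is a true child of $X_i$, and hence not a vertex of $M_i(R)$. A path in $M_i(R)$ that avoids $R$ is therefore a path in $M_i(S)$ that avoids $S$.

(c) The vertices $F_{X_j}$ and $X_i$ have the common child $X_j\in S$, so they are adjacent in $M_i(S)$. But $F_{X_j}$ is not an ancestor of $X_i$, so it is not a vertex of $M_i(R)$. □

**Theorem 3.1 (Consistency)**

*Proof.* Let $\mathcal G\in\mathcal O$. By (a), the sets $D_i^{\mathcal G}$ cover $V$. By (1), the joint partition thus separates $c$ from $c'$ exactly when $\Delta(c,c')\neq\emptyset$, whatever $\mathcal G$ is. Hence

$$T(\mathcal G)-T(\mathcal G_x^*)=\sum_i\big(H(\Pi_i^{\mathcal G})-H(\Pi_i)\big).$$

By (b) and (1), $\Pi_i^{\mathcal G}$ refines $\Pi_i$, so every term is nonnegative.

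Call a pair $c,c'$ a *witness* for the true edge $X_i\to X_j$ if $\Delta(c,c')$ contains $X_j$ and misses $D_i$. If $\mathcal G$ reverses this edge, then by (c) and (1) a witness is separated by $\Pi_i^{\mathcal G}$ but not by $\Pi_i$, and the $i$-th term is positive. Every $\mathcal G\ne\mathcal G_x^*$ in $\mathcal O$ reverses some edge. So $\mathcal G_x^*$ is the unique minimizer once every edge has a witness.

Since $X_j\notin D_i$, Assumption 1 makes the pairs $(c_{2t-1},c_{2t})$ witnesses for $X_i\to X_j$ independently, each with probability $p(1-p)^{|D_i|}\ge p(1-p)^d$. A union bound over the $k$ edges gives (2). □

## B Counterexamples

**Proposition 4.1 (Counterexamples)**

*Proof.* In all three models, mechanisms are chosen independently across variables and contexts, and the true partitions group equal mechanisms. No latent variable has three children, so the minimality assumption of MVK is vacuous. Their shift faithfulness is vacuous in (i), and follows from Assumption 2 and Lemma 3.1(a) in (ii) and (iii).

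(i) Let $X_1\to X_2$ with no latent variables, where $X_1=(U,A)$ and $X_2=(U',B)$. Here $U$ is a fair bit and $U'$ is $U$ flipped with probability $1/4$. The bits $A$ and $B$ are independent of each other and of $(U,U')$, with means $\alpha_c$ and $\beta_c$. Each mean is independently $1/3$ with probability $0.9$ and $2/3$ otherwise, so $p=0.18$ and $r=0$. Every $P^c$ is positive and faithful to the graph. Under either orientation, the partition of $X_1$ groups contexts by $\alpha_c$ and that of $X_2$ groups them by $\beta_c$. The two scores are equal.

In (ii) and (iii), all variables are binary, and distinct mechanisms are independent, uniformly drawn conditional probability tables. Assumption 2 then holds almost surely. To see this, fix $c,c'$ and add to $\mathcal G^*$ a binary root $E$ with children $\Delta(c,c')$ that selects the context. It is d-connected to $X_i$ given $S$ exactly when $\Delta(c,c')$ meets $D_i(S)$. For a fixed DAG on finite-valued variables, d-connection implies conditional dependence for Lebesgue-almost all tables (Meek, 1995). Dependence of $X_i$ on $E$ given $S$ means $P^c(X_i\mid S)\ne P^{c'}(X_i\mid S)$, whichever nondegenerate law $E$ has.

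(ii) Take $X_1\to X_2\to X_3$ with a latent parent $Z$ of $X_1$ and $X_3$. Each variable has two tables, used with probabilities $0.9$ and $0.1$. Then $p=0.18$ and $r=2$, so $(1-p)^r>1/2$ as required. Let $\mathcal G$ add the edge $X_1\to X_3$.

In $M_3(\{X_2\})$, the paths $F_{X_1}-Z-X_3$ and $F_{X_2}-X_1-Z-X_3$, together with Lemma 3.1(a), give $D_3=V$. In contrast, $X_2\notin D_3^{\mathcal G}$, because the only neighbors of $F_{X_2}$ are $X_1$ and $X_2$. So $\Pi_3$ refines $\Pi_3^{\mathcal G}$, strictly once two contexts differ at $X_2$ alone. This happens with probability at least $1-(1-p(1-p)^3)^{\lfloor n_c/2\rfloor}$. The other two partitions and the joint partition are unchanged, so in that case $T(\mathcal G)<T(\mathcal G_x^*)$.

(iii) Take the complete DAG with order $X_1,\dots,X_m$, and for each $\ell<m$ a latent parent $Z_\ell$ of $X_\ell$ and $X_{\ell+1}$. In each context, each variable keeps a default table with probability $\sqrt{1-p}$ and otherwise draws a fresh one. Two contexts then differ at a variable with probability $p=0.15$. We have $r=4$ and $(1-p)^4>1/2$.

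For $i\in\{m-1,m\}$, the moral graph of the ancestors of $X_i$ contains the path $Z_1-\dots-Z_{m-1}-X_i$. For $\ell<m$, both $F_{X_\ell}$ and $F_{Z_\ell}$ are adjacent to $Z_\ell$. Hence $D_i$ contains the $2m-2$ variables in $W=V\setminus\{X_m\}$.

Let $\mathcal G$ reverse $X_{m-1}\to X_m$. It is again a complete DAG, so it is Markov equivalent to $\mathcal G_x^*$, and only the last two parent sets change. By Lemma 3.1(b), $W\subseteq D_i^{\mathcal G}$ for both values of $i$. With probability $(1-(1-p)^{m-1})^{n_c}$, every context has a fresh table somewhere in $W$. The last two partitions then consist of singletons under both graphs, and the scores tie. □
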